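\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\Rot}{{\mathcal R}}
\newenvironment{stm}[1]{\begin{quotation}\noindent{\bf #1.}\ \itshape}{\end{quotation}}

\title{How Many Negative Feedbacks Does a Monotone System\\ Need to Produce Given Dynamics?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Take a smooth vector field that points into a ball and has nondegenerate steady
states. We determine the numbers $m$ for which its global dynamics is that of a
higher-dimensional monotone system, with an exponentially stable
characteristic, under $m$ scalar negative feedbacks. The answer depends only on
the Jacobians at the steady states. When these have simple eigenvalues, two
feedbacks always suffice, and one suffices exactly when no eigenvalue is real
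and positive.
\end{abstract}

\section*{Introduction}

The theory of monotone input/output systems \cite{AS03} analyzes a network by
opening its negative feedback loops. What remains is a system
\begin{equation}\label{sys}
\dot x=f(x,u),\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
which preserves order and has a globally attracting steady state $x_u$ for each
constant input $u$. The network is recovered by setting $u=h(x)$, where $h$
reverses order. The small-gain theorem says that its bounded solutions converge
if the iterates of the characteristic $k(u)=h(x_u)$ converge globally.

Sontag \cite{So05} derived this theorem by embedding the closed loop in a
monotone system of twice the dimension. His concluding remarks mention the
problem of minimizing the number $m$ of inputs and outputs, and ask how a
failure of the small-gain condition shows up in the dynamics. They lead to two
questions about the reach of the whole theory:
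\begin{itemize}
\item {\em Which dynamics can be produced with $m$ feedback channels?}
\item {\em Does the characteristic restrict the dynamics once the small-gain
condition fails?}
\end{itemize}

For special structures, one channel allows very little. Cyclic systems obey a
Poincar\'e--Bendixson theorem \cite{MPS}, and there are related results for
cyclic and tridiagonal systems with delay \cite{En,AS08}. For general networks,
decompositions have been studied at the level of the interaction graph
\cite{ESS,DESZ}, partly in the expectation that a network with few inhibitions
inherits some of the regularity of monotone systems \cite{So07}.

In the opposite direction, the closest result known to us is that of Smale
\cite{Sm}, which places arbitrary dynamics on a hypersurface of a cooperative
system. That hypersurface repels. One feedback can make it attract, but the open
loop so obtained has no characteristic. Indeed, if characteristics are not
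required, every vector field $F$ with bounded derivative is a one-channel loop:
take $h(x)=-\sum x_j$ and $f_i=F_i+\Lambda(u+\sum x_j)$ with $\Lambda$ large.
The difficulty is to keep the open loop globally stable for every constant
input.

We answer the first question for systems with nondegenerate steady states
(Theorem~1). There is an obstruction from linear algebra at each steady state,
and there is no other. Limit cycles, chaos and coexisting attractors cost no
channels beyond the first. If only local attraction is wanted, each channel can
be a single inhibitory connection. For the second question, we show that every
bounded scalar characteristic with negative slope that violates the small-gain
condition strictly is compatible with arbitrary return maps, and with chaos in
dimension three (Theorem~2).

The proofs rest on one observation: away from its steady states, the closed loop
can be changed by any $C^0$-small amount without losing monotonicity or the
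characteristic. To make a large change, we add fast oscillators whose amplitude
is so large that the change is small by comparison.

\section*{Definitions and Assumptions}

Smooth means $C^\infty$. A {\em loop with $m$ channels} consists of smooth maps
$f:\R^n\times\R^m\to\R^n$ and $h:\R^n\to\R^m$ with these properties:
\begin{itemize}
\item The system (\ref{sys}) is monotone and $h$ is anti-monotone, for orders
given by closed convex pointed cones with nonempty interiors.
\item For each constant $u$, all solutions of (\ref{sys}) converge to a state
$x_u$, and $D_xf(x_u,u)$ is a Hurwitz matrix.
\end{itemize}
The Hurwitz requirement is a nondegeneracy condition as in \cite{AS04}. It is
not imposed in \cite{So05}, and our lower bound uses it. The {\em closed loop}
is the vector field $F(x)=f(x,h(x))$. A loop is {\em strict} if the orders are
coordinatewise and
\begin{equation}\label{strict}
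\frac{\partial f_i}{\partial x_j}>0\quad(i\ne j),\qquad
\frac{\partial f_i}{\partial u_l}>0,\qquad
\frac{\partial h_l}{\partial x_j}<0 .
\end{equation}

The dynamics to be produced is that of a smooth vector field $V$ on $\R^d$,
about which we assume:
\begin{itemize}
\item[(D)] $V(\xi)=-\xi$ for large $|\xi|$, and the Jacobian $J_i=DV(p_i)$ is
invertible at each of the steady states $p_1,\dots,p_I$.
\end{itemize}
The first part is a normalization. A field that points strictly into a ball can
be changed outside the ball so as to satisfy it, with all solutions entering the
ball. By the Poincar\'e--Hopf theorem,
\begin{equation}\label{index}
\sum_i{\rm sign}\det(-J_i)=1 .
\end{equation}

A loop {\em realizes} $V$ if there is a smooth proper embedding $E:\R^d\to\R^n$
such that:
\begin{itemize}
\item[(R1)] $F(E(\xi))=DE(\xi)V(\xi)$ for all $\xi$.
\item[(R2)] Each closed-loop solution $x(t)$ exists for all $t\ge0$, and
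$x(t)-E(\xi(t))\to0$ exponentially for some solution $\xi(t)$ of
$\dot\xi=V(\xi)$.
\item[(R3)] Each closed-loop solution that is bounded on the whole time axis
lies in $E(\R^d)$.
\end{itemize}
Thus $E$ maps the global attractor of $V$ onto that of the closed loop, and it
preserves time.

We write $\one$ for a vector of ones, and $w\gg0$ if all entries of $w$ are
positive. Throughout, $\beta:\R\to[0,1]$ is a fixed smooth function equal to $0$
on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The {\em regularized distance} to a
finite set $\{q_i\}$ is
\[
r(x)=\Big(\sum_i|x-q_i|^{-2}\Big)^{-1/2}.
\]
It is comparable to the usual distance, it is smooth off the set, and
$|\nabla r|\le1$.

We will verify the existence of characteristics as follows. Suppose that $f$
satisfies (\ref{strict}) and that, for some $w\gg0$:
\begin{itemize}
\item[(C)] For each $u$, we have $f(Rw,u)\ll0\ll f(-Rw,u)$ for all large $R$,
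and $f(\cdot,u)$ has at most one zero, with Hurwitz Jacobian.
\end{itemize}
The solutions starting at $\pm Rw$ are then monotone in time and bounded
\cite{Smith}. They converge to the zero, and so do all solutions between them.
If $\Gamma$ is a positive diagonal matrix, then $\Gamma f$ also satisfies
(\ref{strict}) and (C). This is because a Metzler matrix $A$ (one with
nonnegative off-diagonal entries) is Hurwitz if and only if $Av\ll0$ for some
$v\gg0$.

\section*{An Observation}

Monotonicity is a condition on derivatives of $f$, but it puts no bound on the
derivatives of the closed loop. When the $i$th component is under discussion,
$\partial$ will stand for any one of $\partial/\partial x_j$, $j\ne i$, or
$\partial/\partial u_l$.

\begin{stm}{Lemma 1}
Let $f^0$ and $h$ satisfy (\ref{strict}). Let $\theta(x,u)\ge0$ and
$P(x,u)\in\R^n$ be smooth. Suppose that $|\partial\theta|<\partial f^0_i$ and
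$|P_i|\le\theta/8$ for all $i$, and that $\theta>0$ on the support of $P$. Then
there is a smooth $f$ satisfying (\ref{strict}) such that
$|f_i-f_i^0|\le2\theta$ everywhere and $f=f^0+P$ on the set $u=h(x)$.
\end{stm}

\noindent{\em Proof.}
The function
\begin{equation}\label{sdef}
s(x,u)=\one^T(u-h(x))
\end{equation}
vanishes in closed loop, and all its first partial derivatives are positive. Put
$S=s/\varepsilon$, where $\varepsilon(x,u)$ is smooth and positive. We can make
$\varepsilon$ and $|\nabla\varepsilon|$ smaller than any given positive
continuous function, by summing a partition of unity with small coefficients.
Now $\partial S=(\partial s-S\,\partial\varepsilon)/\varepsilon$, and
$|\partial P_i|/\theta$, extended by zero, is continuous. So we can arrange that
\[
\partial S>0\quad\mbox{and}\quad\theta\,\partial S\ge4|\partial P_i|
\qquad\mbox{wherever }|S|\le2 .
\]
Let $\chi:\R\to[0,1]$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$ and
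$|\chi'|\le2$. Let $\sigma$ be smooth and nondecreasing, with $\sigma(S)=S/2$
for $|S|\le1$ and $\sigma(S)=\pm1$ for $\pm S\ge2$. Define
\[
f=f^0+\chi(S)P+\sigma(S)\,\theta\,\one .
\]
Only the signs need checking. We have
\[
\partial f_i=\big[\partial f_i^0+\sigma\,\partial\theta\big]
+\big[\chi\,\partial P_i+(\chi'P_i+\sigma'\theta)\,\partial S\big].
\]
The first bracket is positive. For $|S|\le1$ the second is at least
$-|\partial P_i|+\frac14\theta\,\partial S\ge0$, and for $|S|>1$ it equals
$\sigma'\theta\,\partial S\ge0$. \hfill$\Box$

\medskip
If $\theta$ is small and supported away from the open-loop steady states, the
characteristic is unaffected. The following version also allows changes near the
steady states.

\begin{stm}{Lemma 2}
Let $A$ be Metzler and Hurwitz, let $B$ have nonnegative entries, and let $h$ be
smooth, with all first partial derivatives in a compact subset of $(-\infty,0)$.
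Suppose that $F_0(x)=Ax+Bh(x)$ has a finite nonempty set of zeros, with
regularized distance $r$, and that $|F_0|\ge cr$ for some $c>0$. Then there is
$\delta>0$ with the following property. If $F$ is smooth with
$|F-F_0|\le\delta r$, and $\Gamma$ is any positive diagonal matrix, then
$\Gamma F$ is the closed loop of a strict loop with output $h$.
\end{stm}

\noindent{\em Proof.}
The constants in $O(\cdot)$ depend only on $A,B,h$, and $\delta$ is taken small
in terms of them. At a zero of $F_0$ we have $\|D(F-F_0)\|\le\delta$. Choose
$\rho>0$ so that $\|D(F-F_0)\|\le2\delta$ where $r\le4\rho$, and write
\[
F-F_0=P^{\rm in}+P^{\rm out},\qquad P^{\rm out}=\beta\Big(\frac r{2\rho}\Big)(F-F_0).
\]
Then $\|DP^{\rm in}\|=O(\delta)$ everywhere. Pick $w\gg0$ with $Aw\ll0$, and put
\[
f^0(x,u)=Ax+Bu+\mu\,s(x,u)\,\one+P^{\rm in}(x),
\]
with $s$ as in (\ref{sdef}). Fix $\mu>0$ small. For all small $\delta$, the
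derivatives $\partial f^0_i$ then have a positive lower bound independent of
$\delta$, and $D_xf^0\,w\le\frac12Aw$. Hence every average of the Jacobians
$D_xf^0$ is Hurwitz, and $f^0(\cdot,u)$ is injective.

The map $f^0$ has Lipschitz constant $O(1)$, and
$|f^0(x,h(x))|\ge(c-\delta)r$. So there is $c_1>0$, independent of $\delta$,
such that $|f^0|\ge c_1r$ wherever $|u-h(x)|\le c_1r$. With
$\ell=|u-h(x)|/(c_1r)$, let
\[
\theta=8\delta r\,\beta(r/\rho)\,\big(1-\beta(2\ell)\big),\qquad
P=\big(1-\beta(4\ell)\big)P^{\rm out}.
\]
Then $|\nabla\theta|=O(\delta)$, and $\theta=8\delta r>0$ on the support of $P$.
Lemma~1 gives an $f$ with $f(x,h(x))=F(x)$ and $|f-f^0|=O(\delta r)$.

On the support of $\theta$ we have $|f^0|\ge c_1r>0$, so $f$ has no zero there.
Off that support, $f=f^0$. Finally,
\[
f(Rw,u)\le f^0(0,u)+\tfrac12R\,Aw+O(\delta R)\,\one\ll0
\]
for large $R$, and similarly at $-Rw$. So (C) holds, and $(\Gamma f,h)$ is the
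required loop. \hfill$\Box$

\section*{The Number of Channels}

\begin{stm}{Theorem 1}
Let $V$ satisfy (D), and let $m\ge1$. Then $V$ is realized by a loop with $m$
channels if and only if, for every $i$ and every $\lambda$ with
${\rm Re}\,\lambda\ge0$,
\begin{equation}\label{mult}
\dim\ker(J_i-\lambda)\le
\begin{cases}m-1&\mbox{if $\lambda$ is real,}\\ m&\mbox{otherwise.}\end{cases}
\end{equation}
When (\ref{mult}) holds, the loop can be chosen strict.
\end{stm}

For $m=1$, condition (\ref{mult}) makes every term in (\ref{index}) positive, so
it forces the steady state to be unique. If all eigenvalues are simple, as they
are generically, the condition holds with $m=2$. For example, the Lorenz system
at its classical parameters needs exactly two channels. The van der Pol equation
$\ddot\xi-\mu(1-\xi^2)\dot\xi+\xi=0$ needs one for $0<\mu<2$, and two for
$\mu\ge2$.

We first prove necessity. For sufficiency, we build a loop with the correct
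Jacobians, join its closed loop to the desired dynamics by a homotopy, and use
fast oscillators to carry out the homotopy within the margin of Lemma~2.

\subsection*{Linear Systems}

Necessity uses only (R1) near the steady states, and it holds for arbitrary
cones. At $x=E(p_i)$, $u=h(x)$, put $A=D_xf$, $B=D_uf$ and $C=-Dh$. Since
$f(x,u)=0$, the matrix $A$ is Hurwitz. By (R1), $DE(p_i)$ maps
$\ker(J_i-\lambda)$ injectively into $\ker(A-BC-\lambda)$. For
${\rm Re}\,\lambda\ge0$, a vector $v$ in the latter space satisfies
\[
v=-(\lambda-A)^{-1}BCv .
\]
So $C$ is injective on this space, whose dimension is therefore at most $m$. If
$\lambda$ is real and the dimension equals $m$, then
\[
C(\lambda-A)^{-1}B=\int_0^\infty e^{-\lambda t}Ce^{tA}B\,dt
\]
is minus the identity. But the linearization of a monotone system is monotone,
so this matrix preserves the input cone, which is pointed. This proves
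(\ref{mult}).

{\em From now until the end of the proof we assume (\ref{mult}).}

We will use the theorem of Poincar\'e and P\'olya \cite[\S2.24]{HLP}: if a monic
polynomial $\pi$ is positive on $[0,\infty)$ and $\alpha>0$, then all
coefficients of $(\lambda+\alpha)^N\pi(\lambda)$ are positive for all large $N$.
We apply it to the chain
\begin{equation}\label{chain}
\dot x_j=-\kappa x_j+x_{j+1}\quad(0\le j<N),\qquad x_N=u,
\end{equation}
which is monotone and stable for $\kappa>0$. With scalar $x_j$, the feedback
$u=-\sum_{j<N}c_jx_j$ gives a matrix similar to the companion matrix of
$(\lambda+\kappa)^N+\sum_{j<N}c_j(\lambda+\kappa)^j$. A monic polynomial of
degree $N$ with positive coefficients has this form, with all $c_j>0$, when
$\kappa$ is small.

\begin{stm}{Lemma 3}
For some $n_1>\max(d,2)$ there is a vector field $V_0(x)=A_1x+B_1h_1(x)$ on
$\R^{n_1}$ with the following properties. The matrix $A_1$ is Metzler and
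Hurwitz, $B_1$ is nonnegative, and $h_1:\R^{n_1}\to\R^m$ is smooth with negative
partial derivatives. Outside a compact set, $h_1$ is linear and $V_0$ agrees
with an invertible linear map. There are exactly $I$ zeros $q_1,\dots,q_I$, and
$DV_0(q_i)$ is similar to $J_i\oplus S_i$ with $S_i$ Hurwitz.
\end{stm}

\noindent{\em Proof.}
We begin with the stable eigenvalues, using a familiar device from positive
realization theory. A Jordan block with a negative eigenvalue is Metzler. If
${\rm Re}\,\lambda<0<{\rm Im}\,\lambda$, write
$\lambda=-a+b\,e^{2\pi{\rm i}/\ell}$ with real $a,b$. Then $a>b>0$ for a large
integer $\ell$. Let $\Pi$ be the cyclic permutation matrix of order $\ell$. The
Kronecker sum of $b\Pi-a$ and a nilpotent Jordan block is Metzler and Hurwitz,
and it has Jordan blocks of the latter's size for $\lambda$ and $\bar\lambda$.
Taking direct sums, we get one Metzler Hurwitz matrix $M$ which contains, up to
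similarity, the stable part of each $J_i$ as a direct summand.

The remaining part of $J_i$ has at most $m$ invariant factors. Write them as
$\pi_{i1}\mid\pi_{i2}\mid\dots\mid\pi_{im}$, allowing factors equal to $1$. By
(\ref{mult}), $\pi_{i1}$ has no real root. Choose $\alpha>0$ with $-\alpha$ not
an eigenvalue of $M$. Choose $N>\max(d,2)$ large, and then $\kappa$ small, so
that each polynomial
\[
g_i=\pi_{i1}\cdot(\lambda+\alpha)^{N-1-\deg\pi_{i1}}
\]
has positive coefficients in powers of $\lambda+\kappa$. Let $(A_1,B_1)$ be the
chain (\ref{chain}) with $x_j\in\R^m$, together with $\dot x_*=Mx_*$.

Let $e_1,\dots,e_m$ be an orthonormal basis of $\R^m$ with $e_1=\one/\sqrt m$,
and let $\Lambda$ be a large number, to be fixed below. We consider feedback
matrices of the form
\[
Cx=\sum_{j<N}\big(c_je_1e_1^T+C_j'\big)x_j+\Lambda\,\one\one^Tx_*,
\]
where $c_j>0$, and $C_j'$ acts on $\one^\perp$ and annihilates $\one$. Put
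$\Delta(C)=\det(\kappa^N+\sum\kappa^jC_j')$, computed on $\one^\perp$, with
$\Delta=1$ if $m=1$. Then $A_1-B_1C$ is invertible exactly when
$\Delta(C)\ne0$.

Define $C^{(i)}$ by taking the $C_j'$ diagonal in our basis, and giving the
scalar chains in the directions $e_1$ and $e_l$, $l\ge2$, the polynomials
\[
(\lambda+\kappa+\Lambda)\,g_i\qquad\mbox{and}\qquad
\pi_{il}\cdot(\lambda+\alpha)^{N-\deg\pi_{il}} .
\]
For large $\Lambda$, none of their roots is an eigenvalue of $M$. The block
triangular matrix $A_1-B_1C^{(i)}$ is then similar to $J_i\oplus S_i$ with $S_i$
Hurwitz. Its $c_j$ tend to infinity with $\Lambda$, and its $C_j'$ do not depend
on $\Lambda$. Also, $\Delta(C^{(i)})$ has the sign of $\det(-J_i)$. By
(\ref{index}), $I$ is odd, and we may number the steady states so that this sign
is $(-1)^{i-1}$.

Next we create $I$ zeros. Choose a smooth compactly supported $\psi$ such that
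$\kappa^Nt+\psi(t)$ has exactly $I$ zeros $t_1<\dots<t_I$, all simple, and is
affine near them. Put
\[
h^0(x)=-\Lambda e_1e_1^T\sum_{j<N}x_j-\Lambda\,\one\one^Tx_*
-\big(1-\beta(|x|/R)\big)\psi(e_2^Tx_0)\,e_2 .
\]
If $m=1$, then $I=1$; we omit the last term and take $q_1=0$. Otherwise, a zero
of $A_1x+B_1h^0(x)$ has $x_*=0$ and $x_j=\kappa^jte_2$, with
$|t|\le\kappa^{-N}\max|\psi|$. So, for a large $R$ independent of $\Lambda$, the
zeros are the points $q_i$ given by $t=t_i$. Near $q_i$ the map $h^0$ is affine,
and $-Dh^0$ is a feedback matrix of the above form whose $\Delta$ has sign
$(-1)^{i-1}$.

Join $-Dh^0(q_i)$ to $C^{(i)}$ by a smooth path $C_i(\tau)$, $0\le\tau\le1$, on
which $\Delta\ne0$. This is possible because the matrices with determinant of a
given sign form a connected set. We interpolate the $c_j$ linearly, and choose
the path of the $C_j'$ independently of $\Lambda$. Now fix $\Lambda$ so large
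that $-Dh^0$ and all the $C_i(\tau)$ have positive entries.

In a small ball around $q_i$, replace $h^0$ by
\[
h_1(x)=h^0(q_i)-C_i\big(\tau(|x-q_i|)\big)(x-q_i).
\]
Here $\tau(\varrho)$ equals $1$ near $0$ and vanishes near the radius of the
ball. Since $\int_0d\varrho/\varrho$ diverges, we can make
$|\varrho\,\tau'(\varrho)|$ so small that $Dh_1$ keeps negative entries. In the
ball, $V_0(x)=(A_1-B_1C_i(\tau))(x-q_i)$, so no new zeros appear.
\hfill$\Box$

\subsection*{A Homotopy}

Let $T_i$ conjugate $J_i\oplus S_i$ to $DV_0(q_i)$. Changing the basis for
$S_i$, we may assume that $S_i+S_i^T$ is negative definite and, after a
reflection if needed, that $\det T_i>0$. On $\R^d\times\R^{n_1-d}$ consider
\begin{equation}\label{susp}
\dot\xi=-\xi+\big(1-\beta(|\eta|)\big)\big(V(\xi)+\xi\big),\qquad
\dot\eta=S(\xi,\eta)\,\eta .
\end{equation}
Here $S$ is a smooth convex combination of the $S_i$ and minus the identity. It
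equals $S_i$ near $(p_i,0)$, and minus the identity outside a compact set. Then
$|\eta|$ decays at a uniform exponential rate, and $\dot\xi=V(\xi)$ once
$|\eta|\le1$.

There is a compactly supported diffeomorphism $\Theta$ of $\R^{n_1}$ which takes
$(p_i,0)$ to $q_i$ with derivative $T_i$ \cite[Ch.~8]{Hi}. Let $V_1$ be the image
of (\ref{susp}) under $\Theta$. The fields $V_0$ and $V_1$ have the same zeros,
with the same Jacobians, and both are linear outside a ball.

We claim that they are joined by a smooth family $V_\tau$, $0\le\tau\le1$, with
the same zeros, which equals $(1-\tau)V_0+\tau V_1$ near the zeros and is
positively homogeneous of degree one near infinity. On small balls around the
$q_i$, the linear homotopy has no further zeros. A large ball with these small
balls removed deformation retracts onto the small spheres together with finitely
many arcs joining them. Since $\R^{n_1}\setminus\{0\}$ is simply connected, the
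homotopy extends without zeros over the arcs, and hence over the large ball.
Smooth it there, keeping it fixed near the $q_i$ and at $\tau=0,1$. Finally,
replace $V_\tau(y)$ by $V_\tau(\ell y)/\ell$. Here $\ell=\ell(|y|)$ equals $1$
on a ball outside which $V_0$ and $V_1$ are linear, and $\ell|y|$ is
nondecreasing, eventually constant, and less than the large radius. This proves
the claim.

Let $r$ be the regularized distance to $\{q_i\}$. By compactness and
homogeneity, there are positive constants $c,K_0$ such that
\begin{equation}\label{hom}
cr\le|V_\tau|\le K_0r,\qquad\|D_yV_\tau\|\le K_0,\qquad
|\partial_\tau V_\tau|\le K_0\min(r,r^2).
\end{equation}

\subsection*{Fast Oscillators}

Put $L=I(n_1+1)$. We regard ${\mathbb C}^{2L}$ as a real Euclidean space, with
coordinates indexed by $\Omega=1,\dots,2L$. Let $\Rot$ be the skew-symmetric map
that multiplies the coordinate of index $\Omega$ by ${\rm i}\Omega$. It matters
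that $\Rot$ is fixed before the number $\varepsilon$ in the next lemma.

\begin{stm}{Lemma 4}
For each $\varepsilon>0$ and all large $\omega$ there is a smooth system in
$(y,\zeta)\in\R^{n_1}\times{\mathbb C}^{2L}$ with
\begin{equation}\label{close}
|\dot y-V_0(y)|+|\omega^{-1}\dot\zeta-\Rot\zeta|\le2\varepsilon\big(r(y)+|\zeta|\big),
\end{equation}
which has a smooth invariant graph $\zeta=\Psi(y)$ on which $\dot y=V_1(y)$. The
graph contains every solution that is bounded on the whole time axis. Along any
solution, $\dot y=V_1(y)$ for all large $t$, and $\zeta-\Psi(y)\to0$
exponentially.
\end{stm}

\noindent{\em Proof.}
We first construct a unit vector $\Xi(y,\tau)$ that turns almost like a solution
of $\dot\zeta=\omega\Rot\zeta$ when $y$ follows $V_\tau$. List the functions
$\log|y-q_i|$ and the coordinates of $(y-q_i)/|y-q_i|$ as
$\phi=(\phi_1,\dots,\phi_L)$. Then $|D\phi\,v|=|v|/r$ for every vector $v$, and
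$D^2\phi=O(r^{-2})$. By (\ref{hom}), the velocity $\nu=D\phi\,V_\tau$ satisfies
\begin{equation}\label{nu}
|\nu|\ge c,\qquad D_y\nu\,V_\tau=O(1),\qquad\partial_\tau\nu=O(1).
\end{equation}

We localize in the velocity, a device borrowed from convex integration
\cite{DLS}. Let $\chi$ be smooth and supported in $(-1,1)$, with
$\sum_{l\in{\mathbb Z}}\chi(\cdot-l)^2=1$. Let $Q$ be a large integer and
$\gamma=Q\sqrt L/c$. For each $\Omega$, with $j=\lceil\Omega/2\rceil$, define
\[
Z_\Omega(y,\tau)=\sum_{\substack{l\equiv\Omega\ ({\rm mod}\ 2)\\ |l|\ge Q}}
\chi(\gamma\nu_j-l)\,\exp\big({\rm i}\,\omega\Omega\gamma\phi_j/l\big).
\]
At each point at most one term of this sum is nonzero. Some $j$ has
$|\gamma\nu_j|\ge Q$, and for this $j$ we get $|Z_{2j-1}|^2+|Z_{2j}|^2=1$. So
$|Z|\ge1$, and $\Xi=Z/|Z|$ is smooth where $r>0$.

For a real number $\tau'$, let
\begin{equation}\label{edef}
e=D_y\Xi\,V_\tau+\partial_\tau\Xi\,\tau'-\omega\Rot\Xi .
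\end{equation}
This is the same expression for $Z$, divided by $|Z|$ and projected onto
$\Xi^\perp$. In a nonzero term of $Z_\Omega$, the phase has derivative
$\omega\Omega\gamma\nu_j/l$ along $V_\tau$, and $|\gamma\nu_j/l-1|\le1/Q$. The
derivative of the amplitude is controlled by (\ref{nu}). Therefore
\begin{equation}\label{ebound}
\langle e,\Xi\rangle=0,\qquad|e|\le2L\omega/Q+K_Q(1+|\tau'|),
\end{equation}
where $K_Q$ does not depend on $\omega$.

Next we let the size of $\zeta$ decide which of the fields $V_\tau$ is followed.
By (\ref{hom}), we can choose $\rho$ and $K$ so that
$|V_\tau-V_0|\le\varepsilon r$ where $r\le8\rho$, and
$|V_\tau-V_0|\le\varepsilon Kr$ everywhere. Put
\[
a(y)=3Kr\,\beta\Big(\frac r{2\rho}\Big),\qquad
\tau(y,\zeta)=1-\beta\Big(\frac r{4\rho}\Big)
\Big[1-\beta\Big(\frac{|\zeta|}{Kr}\Big)\Big].
\]
From here on, $V_\tau$ and $\Xi$ are evaluated at this $\tau$. Define in turn
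\[
Y=(a+Da\,V_\tau)\,\Xi-\zeta,\qquad\tau'=D_y\tau\,V_\tau+D_\zeta\tau\,Y,
\]
then $e$ by (\ref{edef}), and then the skew-symmetric map
\[
U\zeta=\beta(r/\rho)\big(\langle\Xi,\zeta\rangle\,e-\langle e,\zeta\rangle\,\Xi\big).
\]
(This is a parallel transport term, as in \cite{Ka}.) The system is
\begin{equation}\label{osc}
\dot y=V_\tau(y),\qquad\dot\zeta=(\omega\Rot+U)\zeta+Y .
\end{equation}
It is smooth, because the terms containing $\Xi$ vanish where $r\le\rho$.

We check (\ref{close}). If $r\ge8\rho$ and $|\zeta|\le Kr$, then $\tau=0$. In
all other cases the choice of $\rho$ and $K$ gives
$|V_\tau-V_0|\le\varepsilon(r+|\zeta|)$. For the second equation, we have
$Y=O(r+|\zeta|)$, while $D\tau=O(1/r)$ is supported in $|\zeta|\le2Kr$. Hence
$\tau'=O(1)$. The constants in these three estimates do not depend on $Q$ or
$\omega$. By (\ref{ebound}),
\[
|\omega^{-1}\dot\zeta-\Rot\zeta|\le\big(4L/Q+K_Q'/\omega\big)(r+|\zeta|),
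\]
with $K_Q'$ independent of $\omega$. Taking first $Q$ and then $\omega$ large
gives (\ref{close}). In particular the field has linear growth, so solutions
exist for all time.

It remains to describe the solutions. The function $\tau$ depends on $\zeta$
only through $|\zeta|$, and $\omega\Rot+U$ is skew-symmetric. So $\tau'$ is the
true derivative of $\tau$ along (\ref{osc}). Where $r\ge2\rho$ we have $U\Xi=e$,
and hence $\dot\Xi=(\omega\Rot+U)\Xi$. Elsewhere $a=0$. It follows that
$w=\zeta-a\,\Xi$ satisfies
\[
\dot w=(\omega\Rot+U)w-w,\qquad\mbox{so that}\qquad|w(t)|=e^{-t}|w(0)| .
\]
Suppose that $|w|\le4K\rho$. Then either $r\le4\rho$, or
$|\zeta|\ge3Kr-|w|\ge2Kr$. In both cases $\tau=1$. Put
$\Psi(y)=a(y)\,\Xi(y,1)$. On its graph $|\zeta|=a$, so $\tau=1$ there too. The
graph is therefore exactly the set $w=0$, and all the assertions follow.
\hfill$\Box$

\subsection*{Closing the Loop}

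The oscillators must be supplied through the channels already in use. Apply the
Poincar\'e--P\'olya theorem to $\prod_\Omega(\lambda^2+\Omega^2)$. This gives a
scalar chain $(A_2,b_2)$ as in (\ref{chain}), and a row $c_2\gg0$, such that
$G=A_2-b_2c_2$ is similar to $\Rot\oplus S_*$ with $S_*$ Hurwitz. Put
\[
\bar v(x)=-A_2^{-1}b_2\,\one^Th_1(x),\qquad z=v-\bar v(x),
\]
and consider
\[
\dot x=A_1x+B_1u,\qquad\dot v=A_2v+b_2\one^Tu,\qquad
h(x,v)=h_1(x)-\tfrac1m\one\,c_2z .
\]
Since $-c_2A_2^{-1}b_2\ge0$, the partial derivatives of $h$ lie in a compact
subset of $(-\infty,0)$. With $T=\frac1mB_1\one c_2$, the closed loop is
\[
F_0(x,v)=\big(V_0(x)-Tz,\;Gz\big).
\]
Its zeros are the points $(q_i,\bar v(q_i))$. Let $\tilde r$ be the regularized
distance to them. As $G$ is invertible and $\bar v$ is Lipschitz, the quantities
$|F_0|$, $r(x)+|z|$ and $\tilde r$ are comparable. Lemma~2 applies and gives a
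number $\delta$, which does not depend on $\varepsilon$ or $\omega$.

Take linear coordinates $z=(\zeta,z_*)$ in which $G=\Rot\oplus S_*$. Let
$(y,\zeta)$ evolve as in Lemma~4, and let $\dot z_*=\omega S_*z_*$. Transfer this
system to the variables $(x,v)$ by the global diffeomorphism
\begin{equation}\label{change}
x=y-\omega^{-1}TG^{-1}z,\qquad v=z+\bar v(x).
\end{equation}
The maps $V_0$, $r$ and $\bar v$ are Lipschitz, so (\ref{close}) gives
\begin{align*}
\dot x&=\dot y-TG^{-1}\omega^{-1}\dot z
=V_0(x)-Tz+O\big((\varepsilon+\omega^{-1})\tilde r\big),\\
\omega^{-1}\dot v&=\omega^{-1}\dot z+\omega^{-1}D\bar v\,\dot x
=Gz+O\big((\varepsilon+\omega^{-1})\tilde r\big),
\end{align*}
with constants independent of $\varepsilon\le1$ and $\omega\ge1$. For small
$\varepsilon$ and large $\omega$, the field $(\dot x,\omega^{-1}\dot v)$ is
within $\delta\tilde r$ of $F_0$. Apply Lemma~2 with the matrix $\Gamma$ that
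multiplies the $v$-components by $\omega$. We conclude that $(\dot x,\dot v)$ is
the closed loop of a strict loop with $m$ channels.

Define $E(\xi)$ by putting $y=\Theta(\xi,0)$, $\zeta=\Psi(y)$ and $z_*=0$ in
(\ref{change}). This is a proper embedding, and it satisfies (R1). Along any
solution, $(\xi,\eta)=\Theta^{-1}(y)$ solves (\ref{susp}) after a finite time.
After a further finite time $\xi$ solves $\dot\xi=V(\xi)$, so it is bounded. The
quantities $\eta$, $\zeta-\Psi(y)$ and $z_*$ decay exponentially, which gives
(R2). They vanish on solutions bounded on the whole time axis, which gives (R3).
Theorem~1 is proved. \hfill$\Box$

\subsection*{Single Inhibitory Connections}

In the loops just constructed, each output reads all the variables, and it is
unbounded. Both features can be removed if local attraction is enough.

\begin{stm}{Corollary}
Assume (D) and (\ref{mult}), and fix an open ball containing the global
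attractor of $V$. There is a loop with $m$ channels, coordinatewise orders and
bounded output, for which (R1) holds on the ball and the image of the attractor
is asymptotically stable. In the Jacobian of its closed loop, exactly $m$
off-diagonal entries are negative everywhere, and the other off-diagonal entries
are nonnegative everywhere.
\end{stm}

\noindent{\em Proof.}
Let $(f,h)$ be a strict loop realizing $V$, and let ${\mathcal L}$ denote
differentiation along its closed loop $F$. Take a closed ball ${\mathcal B}$
containing the image of the given ball in its interior. For large $\Lambda$, put
$Y=-(1+{\mathcal L}/\Lambda)h$. Using a fixed cutoff function, let $H$ equal
$(1+{\mathcal L}/\Lambda)Y$ on ${\mathcal B}$ and $-h$ outside a larger ball.
For large $\Lambda$, all partial derivatives of $H$ are positive. Consider the
monotone cascade
\[
\dot p=\Lambda(u-p),\qquad\dot x=f(x,p),\qquad\dot q=\Lambda(H(x)-q),
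\]
with outputs $-\sigma(q_l)$. Here $\sigma$ is smooth and bounded, $\sigma'>0$,
and $\sigma$ is the identity on a large interval. For constant $u$, comparison
with the inputs $u\pm\epsilon\one$ shows that $x\to x_u$, and the Jacobian is
block triangular. So this is a loop. Its only inhibitory connections run from
$q_l$ to $p_l$.

Put $s_1=p-h(x)$, $s_2=q-Y(x)$ and $s=(s_1,s_2)$. For $x\in{\mathcal B}$ and
$|s|\le1$, the closed loop satisfies
\[
\dot x=F(x)+O(|s|),\quad\dot s_1=-\Lambda(s_1+s_2)+O(|s|),\quad
\dot s_2=-\Lambda s_2+O(|s|),
\]
uniformly in large $\Lambda$. So the set $s=0$ carries the field $F$, and $|s|$
decays at a rate of at least $1$. Adding a large multiple of $|s|$ to a smooth
Lyapunov function for the global attractor of $F$ proves asymptotic stability.
\hfill$\Box$

\section*{Prescribed Characteristics}

We turn to the second question, for one channel. Let $k:\R\to\R$ be smooth and
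bounded, with $k'<0$. We say that the small-gain condition {\em fails strictly}
if
\begin{equation}\label{fail}
k(a)>b\quad\mbox{and}\quad k(b)<a\qquad\mbox{for some }a<b .
\end{equation}
Equivalently, $k(k(u))>u$ for some $u$ above the fixed point of $k$. This holds
if the slope at the fixed point is less than $-1$, or if $k$ has an attracting
orbit of period two.

\begin{stm}{Theorem 2}
Let $k$ be as above and satisfy (\ref{fail}). Let $d\ge1$, and let
$W:(\R/{\mathbb Z})\times\R^d\to\R^d$ be smooth. There is a strict loop on
$\R^{d+1}$, with one channel and with characteristic exactly $k$, whose closed
loop is smoothly conjugate on a solid torus to
\[
\dot\varphi=1,\qquad\dot\xi=W(\varphi,\xi),\qquad|\xi|\le1 .
\]
\end{stm}

\noindent{\em Proof.}
We first find a strict loop with characteristic $k$ and a periodic orbit. Choose
$0<\eta<b-a$ with $k(a+\eta)>b+2\eta$ and $k(b-\eta)<a-2\eta$. Let $\psi$ be
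smooth and nondecreasing, zero on $(-\infty,0]$ and positive elsewhere. Put
\[
g(x,u)=\epsilon(u-x)+\Lambda\big[\psi(x-a+\eta)\psi(u-x)-\psi(b+\eta-x)\psi(x-u)\big].
\]
Then $\partial g/\partial u>0$, and $g$ has the sign of $u-x$. Consider the
planar system $\dot y=x-y$, $\dot x=g(x,k(y))$, and the parallelogram in the
$(y,x)$-plane with vertices
\[
(a,a-\eta),\quad(a+\eta,b+2\eta),\quad(b,b+\eta),\quad(b-\eta,a-2\eta).
\]
On its left side, an outward normal is $(-(b-a+3\eta),\eta)$, and $k(y)-x$ has a
positive lower bound. Thus $\dot x>0$ there, and the field points outward where
$x\le y$. Where $x>y$ we have $x>a$, so $\dot x$ is at least a fixed multiple of
$\Lambda$. On the top side, an outward normal is $(\eta,b-a-\eta)$. There
$\dot y\ge\eta$ and $\dot x\ge\epsilon(k(y)-x)$. The other two sides are
symmetric. So for small $\epsilon$ and large $\Lambda$, the field points
strictly outward on all four closed sides.

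On $\R^{d+1}$ take $\dot x_0=g(x_0,u)$ and $\dot x_j=x_0-x_j$ for
$1\le j\le d$. Add $\mu\big(u-x_i+\sum_j(x_j-x_i)\big)$ to the equation for each
$x_i$, and call the result $f^0$. Let
\[
h(x)=k\Big(\mu x_0+\frac{1-\mu}d\sum_{j\ge1}x_j\Big),\qquad0<\mu<1 .
\]
These maps satisfy (\ref{strict}). Looking at the largest and smallest
coordinates shows that the only zero of $f^0(\cdot,u)$ is $u\one$. The Jacobian
there has negative row sums. So (C) holds with $w=\one$, and the characteristic
is $k$.

The plane $x_1=\dots=x_d$ is invariant in closed loop, and for small $\mu$ the
field still points out of the parallelogram. The unique steady state therefore
lies inside it. Solutions are bounded because $k$ is. By the
Poincar\'e--Bendixson theorem, there is a periodic orbit outside the
parallelogram. Multiplying $f^0$ by a constant, we make its period $1$.

On the curve formed by the points $(x,h(x))$ with $x$ on this orbit, $f^0$ does
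not vanish. Take $\theta\ge0$ equal to a positive constant near this curve, with
compact support in $\{f^0\ne0\}$. Scale it so that
$|\partial\theta|<\partial f^0_i$, and $2\theta<\max_i|f^0_i|$ on its support.

In tubular coordinates $(\varphi,\xi)$ around the orbit, the closed loop $F_0$
is $(1,0)+O(|\xi|)$. Let $F$ equal $(1,\rho W(\varphi,\xi/\rho))$ for
$|\xi|\le\rho$ and $F_0$ for $|\xi|\ge2\rho$, with a smooth convex combination in
between. Then $F-F_0=O(\rho)$. For small $\rho$, Lemma~1 applies to
\[
P=\big(1-\beta(|u-h(x)|/\rho)\big)(F-F_0).
\]
The resulting $f$ has closed loop $F$. It has the same zeros as $f^0$, and it
agrees with $f^0$ near them and outside a compact set. So (C) still holds, with
the same characteristic. \hfill$\Box$

\medskip
The solid torus has full dimension, so attractors in its interior are attractors
of the loop. With $d=2$ we can obtain the suspension of Plykin's hyperbolic
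attractor \cite{Pl}, which persists under $C^1$-small perturbations.

The steady states of the extended system $\dot x=f(x,h(z))$,
$\dot z=f(z,h(x))$ of \cite{So05} correspond to the solutions of $k(k(u))=u$.
For $k(u)=-(1+\epsilon)\tanh u$ there are just three, and the slope of $k$
exceeds $1$ in magnitude by at most $\epsilon$. Theorem~2 applies to this $k$
for every $\epsilon>0$.

\section*{Concluding Remarks}

For systems satisfying (D), we have found the least positive number of channels
when extra state variables are allowed. This plays a role similar to that of
Markov's theorem \cite{Ma} on the least number of negations in a Boolean
circuit. Theorem~1 also turns examples from general dynamics into examples with
one channel. Here are two.

Every smooth flow without rest points on a closed manifold occurs as an
attracting invariant manifold of a one-channel loop. Embed the manifold in
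$\R^d\setminus\{0\}$ with $d$ large, and extend the field to a tube by a
contraction in the normal directions. Since the dimension of the manifold is
less than $d-1$, the extension is homotopic to $-\xi$ through fields without
zeros. Using the homotopy in the outer part of the tube gives a field $V$ whose
only steady state is the origin, where it equals $-\xi$. Condition (\ref{mult})
is then vacuous.

A one-channel loop can have bounded solutions and a unique, unstable steady
state, and yet no periodic orbit. Take $V$ on $\R^4$, linear near the origin
with eigenvalues $1\pm{\rm i}$ and $1\pm2{\rm i}$, such that $|\xi|$ tends
strictly monotonically to $1$ off the origin and the unit sphere. On the unit
sphere, let $V$ be Kuperberg's smooth field with no rest points and no periodic
orbits \cite{Ku}. This example has no delay, so it does not decide the question
about large delays posed in \cite{So05}.

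We have not estimated the state dimension in Theorem~1, and we have not treated
degenerate steady states. The outputs in that theorem grow linearly, and we do
not assert that the extended system has bounded solutions, which is hypothesis
(B) of \cite{So05}. That hypothesis does hold in the Corollary and in Theorem~2,
where the outputs are bounded, but there the prescribed dynamics need not be all
of the dynamics. We leave open which global attractors occur when the outputs
are required to be bounded.

\end{document}
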